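# An exact linearization for propensity score weighting in data integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leedy and Kim (2026) linearize an inverse probability weighted (IPW) mean whose propensity scores are fitted by conditional likelihood on the union of a probability sample and a nonprobability sample. We give a short, self-contained proof of their theorem, after correcting a sign and a summation range in its statement. The IPW equation and the score equation depend on the same odds. This yields an exact finite-sample version of the linearization, and the inequalities of Markov and Chebyshev finish the proof. The argument covers general parametric propensity models, any ratio of sample sizes and any amount of overlap. It also linearizes their generalized entropy calibration estimator.

**Keywords:** survey sampling, data integration, conditional likelihood, linearization, nonprobability samples, calibration

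## 1. Introduction

A nonprobability sample can be reweighted to represent a population once its inclusion probabilities have been estimated. A probability sample that records the same covariates makes this possible. Inference then requires a linear approximation of the weighted mean that accounts for the estimated weights.

Chen, Li and Wu (2020) fit the inclusion probabilities by pseudo-likelihood. Beresovsky, Gershunskaya and Savitsky (2023) study a likelihood on the stacked samples, while Kim and Kwon (2024) and Beaumont et al. (2024) develop conditional likelihoods. The usual way to linearize such estimators is to establish joint consistency of the mean and the propensity parameter, differentiate the stacked estimating equations, expand them, and invert a block Jacobian (Chen et al., 2020). One can instead obtain a root-$n$ rate for the propensity parameter and then make a second expansion, as Kim and Kim (2007) do for nonresponse, or apply the substitution theorem of Randles (1982).

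Our subject is Theorem 1 of Leedy and Kim (2026), hereafter LK, which linearizes the IPW mean under the conditional likelihood. We show that their representation holds *exactly* when its coefficient and the population size are replaced by explicit random quantities. It remains only to apply a law of large numbers to those quantities. No estimating equation is differentiated and no Taylor remainder arises. Neither consistency of the mean nor a rate for the propensity parameter is needed in advance.

Several ingredients are classical. Linearization with a data-dependent mean value is standard (Newey and McFadden, 1994). The relation between the two odds is the offset identity of two-phase logistic regression (Breslow and Cain, 1988), and LK record its differentiated form. Lemma 1 uses the usual two-phase variance decomposition (Fuller, 2009). Section 4 removes a Lagrange multiplier by regression, following Deville and Särndal (1992) and Kott (2006). Our contribution is to combine these into a remainder-free argument for this problem.

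Two qualifications are needed. First, LK's theorem is false as printed: its leading minus sign must be deleted, and its information matrix must be summed over both samples. We prove the corrected statement. Second, LK's regularity conditions and proofs are in a supplement that was not available to us. We therefore state our own conditions in full, and cannot compare them line by line with theirs.

Section 2 gives the notation and conditions, and Section 3 proves the theorem. Section 4 extends the argument to LK's Theorem 2. Section 5 shows that the corrections are necessary, and Section 6 concludes.

## 2. Basic Setup

Let $U=\{1,\dots,N\}$ be a finite population with fixed values $(x_i,y_i)$. Put $\theta=N^{-1}\sum_U y_i$ and $e_i=y_i-\theta$. The probability sample $A$ records $x_i$, and the nonprobability sample $B$ records $(x_i,y_i)$. Their inclusion indicators are $\delta_i^A,\delta_i^B$, with positive means $a_i,\pi_i$. The $a_i$ are known, and $\pi_i$ is modeled by $p_i(\phi)\in(0,1)$, where $\phi$ has fixed dimension. Let $n_A,n_B$ be the expected sample sizes. Limits are taken along a sequence of populations with $n=\min(n_A,n_B)\to\infty$.

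Under the model, a unit of $S_1=A\cup B$ belongs to $B$ with probability
$$
q_i(\phi)=\frac{p_i(\phi)}{a_i+p_i(\phi)-a_ip_i(\phi)} .
$$
Thus $a_i,p_i,q_i$ are LK's $\pi_i^{(A)},\pi_i^{(B)},\pi_i^{(2|1)}$. In terms of the odds $u_i(\phi)=\{1-p_i(\phi)\}/p_i(\phi)$,
$$
\frac1{p_i(\phi)}=1+u_i(\phi),\qquad \frac1{q_i(\phi)}=1+a_iu_i(\phi). \tag{1}
$$
Hence $\operatorname{logit}p_i$ and $\operatorname{logit}q_i$ have the common gradient $h_i(\phi)=-\partial\log u_i(\phi)/\partial\phi$. Let $H_i(\phi)=\partial h_i(\phi)/\partial\phi^\top$.

Let $\hat\phi$ be the conditional maximum likelihood estimator. As in LK, $\phi^*$ denotes its probability limit, so that $d=\hat\phi-\phi^*=o_p(1)$. A hat on a function means evaluation at $\hat\phi$, and an omitted argument means $\phi^*$. The estimators satisfy
$$
\sum_{S_1}(\delta_i^B-\hat q_i)\hat h_i=0,\qquad
\hat\theta_{\rm IPW}=\frac1{\hat N}\sum_B\frac{y_i}{\hat p_i},\qquad
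\hat N=\sum_B\frac1{\hat p_i}. \tag{2}
$$
Put $r_i=\delta_i^B-q_i$ on $S_1$ and $r_i=0$ elsewhere, and define
$$
\rho_i(\phi)=\frac{u_i(\phi)}{u_i},\qquad
J=E\sum_{S_1}\{q_i(1-q_i)h_ih_i^\top-r_iH_i\}.
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm. Fix a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. For $K\ge1$, call a function $\psi$ *$K$-regular* on a ball centered at $\phi^*$ if, on that ball,
$$
|\psi(\phi)|\le K,\qquad |\psi(\phi)-\psi(\phi^*)|\le K\omega(|\phi-\phi^*|).
$$

The regularity conditions are as follows.

- **(C1) Designs.** The samples are independent. There is a constant $C$ such that $\operatorname{Var}(\sum_U c_i\delta_i)\le C\sum_U\operatorname{Var}(c_i\delta_i)$ for all real $c_i$, both for $\delta=\delta^A$ and for $\delta=\delta^B$.
- **(C2) Smoothness.** On a ball about $\phi^*$ that contains $\hat\phi$ with probability tending to one, $p_i$ is twice continuously differentiable and $\rho_i,1/\rho_i,h_i,H_i$ are $K_i$-regular.
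- **(C3) Information.** $\sum_UK_i^4E|r_i|=O(n)$ and $|J^{-1}|=O(1/n)$.
- **(C4) Model and moments.** $\pi_i=p_i$, and $\sum_U(1+e_i^2)K_i^2\{1+n/(Np_i)\}=O(N)$.

Condition (C1) bounds the design effects, and makes realized and expected sample sizes asymptotically equivalent. Poisson sampling has $C=1$. Any design with nonpositive covariances between distinct units, such as stratified simple random sampling, has $C=2$: split the $c_i$ into positive and negative parts. The logistic model satisfies (C2) on a ball of any fixed radius $s$, with $\omega(t)=t$ and $K_i=(1+|x_i|)\exp(s|x_i|)$.

When $\pi_i=p_i$, the identity $p_i(1-q_i)=a_i(1-p_i)q_i$ gives
$$
Er_i=0,\qquad E|r_i|=2p_i(1-q_i)\le2\min(a_i,p_i). \tag{3}
$$
In the usual setting where $Na_i/n_A$ and $Np_i/n_B$ are bounded away from zero and infinity, the moment bounds in (C3) and (C4) therefore follow from bounded population averages of $K_i^4$ and $y_i^4$. Covariates and outcomes may be unbounded, and the sampling fractions may tend to zero.

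## 3. Inverse Probability Weighting Estimation

**Theorem 1.** *Under (C1)–(C4),*
$$
\sqrt n\,(\hat\theta_{\rm IPW}-\theta)=\frac{\sqrt n}{N}\left\{U^{(A)}+U^{(B)}-U^{(AB)}\right\}+o_p(1), \tag{4}
$$
*where*
$$
U^{(A)}=\sum_Aq_ih_i^\top\gamma^*,\qquad
U^{(B)}=\sum_B\frac{e_i-p_i(1-q_i)h_i^\top\gamma^*}{p_i},\qquad
U^{(AB)}=\sum_{A\cap B}q_ih_i^\top\gamma^*,
$$
$$
\gamma^*=\Big(E\sum_{S_1}q_i(1-q_i)h_ih_i^\top\Big)^{-1}E\sum_B\frac{e_i(1-p_i)}{p_i}h_i. \tag{5}
$$

**Remark 1.** LK assume in their Remark 1 that $|A\cap B|=o_p(\sqrt n)$ and that the summands of $U^{(AB)}/N$ are uniformly $O_p(1/n)$. Then $\sqrt n\,U^{(AB)}/N=o_p(1)$, and (4) becomes their two-term representation. Theorem 1 itself needs no assumption on the overlap.

The only probabilistic tool is the following.

**Lemma 1.** *Assume (C1). Let $X_i$ (scalar, vector or matrix) and $F_i\ge0$ be functions of $(\delta_i^A,\delta_i^B)$. Suppose that, with probability tending to one, $|\tilde X_i-X_i|\le\varepsilon F_i$ for all $i$, where $\varepsilon=o_p(1)$. Then*
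$$
\sum_U\tilde X_i=\sum_UEX_i+O_p\Big(\big\{\textstyle\sum_UE|X_i|^2\big\}^{1/2}\Big)+o_p\Big(\sum_UEF_i\Big).
$$

*Proof.* Work entry by entry. Given $B$, the variable $X_i$ is affine in $\delta_i^A$. By independence, $E(X_i\mid B)$ is affine in $\delta_i^B$. Applying (C1) to both terms in the law of total variance gives
$$
\operatorname{Var}\sum_UX_i\le C\sum_U\{E\operatorname{Var}(X_i\mid B)+\operatorname{Var}E(X_i\mid B)\}=C\sum_U\operatorname{Var}X_i. \tag{6}
$$
Now apply Chebyshev's inequality to $\sum X_i$ and Markov's inequality to $\sum F_i$. ∎

*Proof of Theorem 1.* We may suppose that $\hat\phi$ lies in the ball of (C2).

**Step 1: an exact identity.** Let $\tilde h_i$ and $\tilde H_i$ be the averages of $\rho_i(\phi)h_i(\phi)$ and $H_i(\phi)$ over the segment from $\phi^*$ to $\hat\phi$. Then $\hat u_i-u_i=-u_i\tilde h_i^\top d$ and $\hat h_i-h_i=\tilde H_id$. By (1), and because $q_ia_iu_i=1-q_i$,
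$$
\frac1{\hat p_i}-\frac1{p_i}=-u_i\tilde h_i^\top d,\qquad
\hat q_i-q_i=\hat q_iq_ia_i(u_i-\hat u_i)=\hat q_i(1-q_i)\tilde h_i^\top d .
$$
Define
$$
T=\sum_B\frac{e_i}{p_i},\quad S=\sum_{S_1}r_ih_i,\quad
\tilde b=\sum_Bu_ie_i\tilde h_i,\quad
\tilde J=\sum_{S_1}\{\hat q_i(1-q_i)\hat h_i\tilde h_i^\top-r_i\tilde H_i\}.
$$
Substitution in (2) gives
$$
\hat N(\hat\theta_{\rm IPW}-\theta)=T-\tilde b^\top d,\qquad
0=\sum_{S_1}\{r_i\hat h_i-(\hat q_i-q_i)\hat h_i\}=S-\tilde Jd .
$$
Whenever $\tilde J$ is invertible, eliminating $d$ yields
$$
\boxed{\ \hat\theta_{\rm IPW}-\theta=\frac{T-S^\top\tilde\gamma}{\hat N},\qquad \tilde\gamma=(\tilde J^\top)^{-1}\tilde b.\ } \tag{7}
$$
The expression in braces in (4) is $T-S^\top\gamma^*$. It remains to replace $\tilde\gamma$ by $\gamma^*$ and $\hat N$ by $N$.

**Step 2: a law of large numbers.** Put $\varepsilon=\omega(|d|)=o_p(1)$. By telescoping, a product of $k$ factors changes by at most $kK_i^k\varepsilon$ if each factor stays bounded by $K_i$ and changes by at most $K_i\varepsilon$. By (1), $\hat q_i/q_i$ lies between $1$ and $1/\hat\rho_i$. Hence (C2) gives
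$$
|\tilde h_i-h_i|\le2K_i^2\varepsilon,\qquad
\Big|\frac{\hat q_i}{q_i}\hat h_i\tilde h_i^\top-h_ih_i^\top\Big|\le4K_i^4\varepsilon,\qquad
|\tilde H_i-H_i|\le K_i\varepsilon .
$$
Also $u_i\le1/p_i$, and $q_i(1-q_i)\le|r_i|\le1$ on $S_1$. Lemma 1 therefore applies with the following choices, where $X_i=0$ outside $S_1$.
$$
\begin{array}{c|c|c|c}
\text{Sum}&X_i&\text{Bound on }E|X_i|^2&F_i\\ \hline
\tilde J&q_i(1-q_i)h_ih_i^\top-r_iH_i&4K_i^4E|r_i|&5K_i^4|r_i|\\
S&r_ih_i&K_i^2E|r_i|&0\\
\tilde b&\delta_i^Bu_ie_ih_i&K_i^2e_i^2/p_i&2K_i^2|e_i|\delta_i^B/p_i\\
\hat N&\delta_i^B/p_i&1/p_i&K_i\delta_i^B/p_i\\
T&\delta_i^Be_i/p_i&e_i^2/p_i&0
\end{array}
$$
The first two rows and (C3) give
$$
\tilde J=J+o_p(n),\qquad S=ES+O_p(\sqrt n). \tag{8}
$$
Let $b=E\sum_Bu_ie_ih_i$, which is $O(N)$ by (C4). Since $ET=\sum_Ue_i=0$, the other three rows and (C4) give
$$
\tilde b=b+o_p(N),\qquad \hat N=N+o_p(N),\qquad T=O_p(N/\sqrt n).
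$$

By (3), $ES=0$ and $\gamma^*=J^{-1}b=O(N/n)$. By (8) and (C3), $\tilde J$ is invertible with probability tending to one, and $\tilde\gamma=\gamma^*+o_p(N/n)$. The numerator in (7) is therefore $T-S^\top\gamma^*+o_p(N/\sqrt n)$, where $T-S^\top\gamma^*=O_p(N/\sqrt n)$. Dividing by $\hat N$ proves (4). ∎

The definition of $\theta$ was needed only for $\sum_Ue_i=O(N/\sqrt n)$. The theorem thus holds for any target within $O(n^{-1/2})$ of the finite population mean. Asymptotic normality follows when each design has a central limit theorem.

**Corollary 1.** *Assume (C1)–(C4) and $\Omega:=\sqrt n\,U^{(AB)}/N=o_p(1)$. For $k=A,B$, suppose that $\sqrt n\,(U^{(k)}-EU^{(k)})/N$ converges in distribution to $N(0,V_k)$ and that its variance tends to $V_k$. Then $\sqrt n(\hat\theta_{\rm IPW}-\theta)\to N(0,V_A+V_B)$ in distribution.*

*Proof.* The leading term in (4) has mean zero and, by (6), bounded variance. Hence $\Omega$ has bounded variance. Since $\Omega=o_p(1)$, it is bounded in $L^2$, and so $E\Omega\to0$. Thus $\sqrt n\,E(U^{(A)}+U^{(B)})/N\to0$. The result follows from (4) and the independence of $U^{(A)}$ and $U^{(B)}$. ∎

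## 4. Generalized Entropy Calibration Estimation

### 4.1 The estimator

We now drop (C4), so that the propensity model may be wrong. LK's second estimator uses the generalized entropy calibration (GEC) of Kwon, Kim and Qiu (2024). For a strictly convex entropy $G$, let $g=G'$ and $f=g^{-1}$, and put
$$
z_i(\phi)=\big(x_i^\top,\ g\{1/p_i(\phi)\}\big)^\top,\qquad
w_i(\lambda,\phi)=f\{z_i(\phi)^\top\lambda\}.
$$
Write $v_i(\lambda,\phi)=f'\{z_i(\phi)^\top\lambda\}$ and $Z_i(\phi)=\partial z_i(\phi)/\partial\phi^\top$. The multiplier $\hat\lambda$ and the estimator are defined by
$$
\sum_B\hat w_i\hat z_i=\sum_A\frac{\hat z_i}{a_i},\qquad
\hat\theta_{\rm GEC}=\frac{\sum_B\hat w_iy_i}{\sum_B\hat w_i}. \tag{9}
$$
Let $\lambda^*=O(1)$ be the probability limit of $\hat\lambda$. Hats and omitted arguments now refer to $(\hat\lambda,\hat\phi)$ and $(\lambda^*,\phi^*)$. Define
$$
W=\sum_Bw_ie_i,\qquad D=\sum_Bw_iz_i-\sum_A\frac{z_i}{a_i},\qquad M=E\sum_Bv_iz_iz_i^\top .
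$$

We assume that $x_i$ contains an intercept, and add two conditions.

- **(C5) Smoothness and moments.** The functions $z_i,Z_i,\pi_iv_i$ are continuous and $L_i$-regular on a ball about $(\lambda^*,\phi^*)$ that contains $(\hat\lambda,\hat\phi)$ with probability tending to one. Moreover $|\pi_iw_i|\le L_i$, $|M^{-1}|=O(1/N)$, and
$$
\sum_U(1+e_i^2)L_i^6\Big\{1+\frac n{Na_i}+\frac n{N\pi_i}\Big\}=O(N).
$$
- **(C6) Centering.** $ES=O(\sqrt n)$, and $EW$ and $ED$ are $O(N/\sqrt n)$.

A positive multiple of $G$ gives the same weights, so $G$ may be rescaled with $N$ to keep $z_i$ of order one.

If the propensity model is correct and $\lambda^*=(0^\top,1)^\top$, then $w_i=1/\pi_i$ and all three expectations in (C6) vanish. Suppose instead that $ES=0$, $ED=0$ and $y_i=x_i^\top\beta_0+\xi_i$. Then $EW=\sum_U(\pi_iw_i-1)\xi_i$. For centered, uncorrelated errors of bounded variance, this has stochastic order $\sqrt N\le N/\sqrt n$.

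### 4.2 Linearization

**Theorem 2.** *Under (C1)–(C3), (C5) and (C6),*
$$
\hat\theta_{\rm GEC}-\theta=\frac1N\Big\{\sum_A\frac{z_i^\top\beta^*}{a_i}+\sum_Bw_i(e_i-z_i^\top\beta^*)-\sum_{S_1}r_ih_i^\top\kappa^*\Big\}+o_p(n^{-1/2}), \tag{10}
$$
*and $\hat\theta_{\rm GEC}-\theta=O_p(n^{-1/2})$. Here $\beta^*=M^{-1}E\sum_Bv_iz_ie_i$ and $\kappa^*=J^{-1}c$, with*
$$
c=E\Big[\sum_BZ_i^\top\{w_i\beta^*-v_i(e_i-z_i^\top\beta^*)\lambda^*\}-\sum_A\frac{Z_i^\top\beta^*}{a_i}\Big].
$$

*Proof.* Write $\hat z_i-z_i=\tilde Z_id$, where $\tilde Z_i$ is the segment average of $Z_i$. Let $\tilde v_i$ be the secant slope of $f$ between $z_i^\top\lambda^*$ and $\hat z_i^\top\hat\lambda$, or $v_i$ if these coincide. By the mean value and intermediate value theorems, $\tilde v_i$ is a value of $v_i(\cdot,\cdot)$ on the segment from $(\lambda^*,\phi^*)$ to $(\hat\lambda,\hat\phi)$. By definition,
$$
\hat w_i-w_i=\tilde v_i\{\hat z_i^\top(\hat\lambda-\lambda^*)+\lambda^{*\top}\tilde Z_id\}.
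$$
Choose $\tilde\beta$ to solve $\sum_B\tilde v_i\hat z_i(e_i-\hat z_i^\top\tilde\beta)=0$. This choice cancels the term in $\hat\lambda-\lambda^*$, so (9) gives the exact identity
$$
\sum_B\hat w_ie_i=\sum_A\frac{\hat z_i^\top\tilde\beta}{a_i}+\sum_B\hat w_i(e_i-\hat z_i^\top\tilde\beta)=W-D^\top\tilde\beta-\tilde c^\top d, \tag{11}
$$
where
$$
\tilde c=\sum_B\tilde Z_i^\top\{w_i\tilde\beta-\tilde v_i(e_i-\hat z_i^\top\tilde\beta)\lambda^*\}-\sum_A\frac{\tilde Z_i^\top\tilde\beta}{a_i}.
$$

Take the coordinates of $\tilde\beta$ and $\lambda^*$ outside the sums that define $\tilde\beta$ and $\tilde c$. Each remaining summand is $\delta_i^B/\pi_i$ or $\delta_i^A/a_i$, times at most three factors controlled by (C5), and possibly times $e_i$. By telescoping and Lemma 1, each such sum is within $o_p(N)$ of its expectation at $(\lambda^*,\phi^*)$, which is $O(N)$. Hence $\tilde\beta$ exists with probability tending to one, and
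$$
\tilde\beta=\beta^*+o_p(1),\qquad \tilde c=c+o_p(N),\qquad \beta^*=O(1),\qquad c=O(N).
$$

Lemma 1 and (C6) show that $W$ and $D$ are $O_p(N/\sqrt n)$. The relations $S=\tilde Jd$ and (8) did not use (C4), so $S=O_p(\sqrt n)$ and $d=J^{-1}S+o_p(n^{-1/2})$. Since $J$ is symmetric, (11) equals
$$
W-D^\top\beta^*-S^\top\kappa^*+o_p(N/\sqrt n),
$$
and is $O_p(N/\sqrt n)$. Finally, the intercept in (9) and Lemma 1 give $\sum_B\hat w_i=\sum_A1/a_i=N+o_p(N)$. Division proves both assertions. ∎

**Remark 2.** For the logistic model, $h_i=x_i$, and (10) is LK's Theorem 2 with $\kappa^*$ made explicit and the outcome centered. Their coefficient $\gamma^*$ in that theorem is our $\beta^*$. Their uncentered formula differs from ours by $\theta(N^{-1}\sum_Bw_i-1)$.

## 5. Examples

We first show that both corrections to LK's Theorem 1 are needed. Let $n$ be even and $N=n^2$, and let $y_i=x_i=\pm1$ in equal numbers, so that $\theta=0$. Draw independent Poisson samples with $a_i=\pi_i=p=1/n$, and fit
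$$
\operatorname{logit}p_i(\phi)=\operatorname{logit}p+\phi_0+\phi_1x_i .
$$
The model is saturated. Within each of the two groups, $\hat q_i$ is the proportion of $S_1$ that belongs to $B$, and consequently $\phi^*=0$. Conditions (C1)–(C4) hold. So does LK's overlap condition, since $E|A\cap B|=1$. By (1), with probability tending to one,
$$
\hat\theta_{\rm IPW}=\frac{p\sum_By_i+\sum_{A\setminus B}y_i}{p|B|+|A\setminus B|}.
$$
Let $\zeta_A=n^{-1/2}\sum_Ay_i$ and $\zeta_B=n^{-1/2}\sum_By_i$. These are independent and asymptotically standard normal. The closed form gives
$$
\sqrt n(\hat\theta_{\rm IPW}-\theta)=\zeta_A+o_p(1).
$$

Here $q_i=q=1/(2-p)\to1/2$ and $\gamma^*=(0,1/(pq))^\top$. Summing the matrix in (5) over $B$, as LK print it, replaces $\gamma^*$ by $\gamma^*/q$. The four possible versions of $\pm\sqrt n\,(U^{(A)}+U^{(B)})/N$ are, up to $o_p(1)$:

| Leading sign | Matrix summed over | Value |
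|---|---|---|
| $-$ | $B$ (as printed) | $\zeta_B-2\zeta_A$ |
| $+$ | $B$ | $2\zeta_A-\zeta_B$ |
| $-$ | $S_1$ | $-\zeta_A$ |
| $+$ | $S_1$ (Theorem 1) | $\zeta_A$ |

Only the last agrees with the estimator.

If instead $p\in(0,1)$ is fixed and $n=Np$, then $\Omega=n^{-1/2}\sum_{A\cap B}y_i$ is asymptotically normal with variance $p(1-p^2)$. The third term in (4) therefore cannot be dropped in general.

To see that the centering in Theorem 2 is needed, take $y_i\equiv1$ and a correct propensity model. Let $B$ be a Poisson sample with $p_i\le1/2$ of order $n/N$. Then $\hat\theta_{\rm GEC}=1$ exactly, and $\beta^*$ and $\kappa^*$ vanish. The uncentered formula gives $N^{-1}\sum_B1/p_i$, which fluctuates about $1$ at order $n^{-1/2}$.

## 6. Conclusion

Both $1/p_i$ and $1/q_i$ are affine in the same odds, and this gives the IPW estimator the exact form (7). The corrected theorem of LK then follows from one elementary variance bound, with or without overlap. The same argument handles the GEC estimator and identifies its propensity correction explicitly.

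As in LK's statements, we take the fitted parameters to have probability limits, and we require $a_i$ to be known for the units of $B$. If the $a_i$ are estimated, (1) still applies, but their estimation error enters the score equation and needs a separate analysis.

## References

Beaumont, J.-F., Bosa, K., Brennan, A., Charlebois, J. and Chu, K. (2024). Authors' response to comments on "Handling non-probability samples through inverse probability weighting with an application to Statistics Canada's crowdsourcing data". *Survey Methodology*, 50(1).

Beresovsky, V., Gershunskaya, J. and Savitsky, T. D. (2023). Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.

Breslow, N. E. and Cain, K. C. (1988). Logistic regression for two-stage case-control data. *Biometrika*, 75, 11–20.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, 115, 2011–2021.

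Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 376–382.

Fuller, W. A. (2009). *Sampling Statistics*. Wiley.

Kim, J. K. and Kim, J. J. (2007). Nonresponse weighting adjustment using estimated response probability. *Canadian Journal of Statistics*, 35, 501–514.

Kim, J. K. and Kwon, Y. (2024). Comments on "Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples". *Survey Methodology*, 50(1).

Kott, P. S. (2006). Using calibration weighting to adjust for nonresponse and coverage errors. *Survey Methodology*, 32, 133–142.

Kwon, Y., Kim, J. K. and Qiu, Y. (2024). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

Leedy, C. and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353v1.

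Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245. Elsevier.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *Annals of Statistics*, 10, 462–474.
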